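\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,a4wide}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{hyp}{Assumption}
\newtheorem{mydef}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\St}{\mathcal{O}}
\newcommand{\DIDM}{\mathrm{DID}_{\mathrm{M}}}

\title{Switchers' treatment effects without common trends}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Difference-in-differences estimators recover the average effect among groups whose treatment switches, provided all groups are on common trends. I let trends depend on a latent type instead, and restrict neither treatment effects nor how types select into treatment. A single feature of the design determines whether the switchers' effect can still be learned: the largest share of switches lying in a block of groups and dates with no control observation. In any sequence of designs, staggered or not, a uniformly consistent estimator exists if and only if that share goes to zero. No overlap, separation or factor-strength condition is needed. For low-rank trends I also give a polynomial-time estimator, which is minimax up to logarithms in every staggered design.
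\end{abstract}

\textbf{Keywords:} difference-in-differences, heterogeneous treatment effects, latent types, interactive fixed effects, minimax estimation.

\medskip
\textbf{JEL Codes:} C14, C21, C23

\section{Introduction}

The effect of a policy is often measured by comparing groups whose treatment changes with groups whose treatment does not. \citet{dcdh} show that two-way fixed effects regressions can get the sign of that effect wrong when it varies across groups or dates. They propose to target $\delta^S$, the average effect in the group-period cells where the treatment switches. Their estimator, $\DIDM$, accommodates treatments that turn on and off, which matters because fewer than 10\% of the applications they survey have staggered adoption. But it rests on common trends, and that assumption can fail. In their own study of union wages, the placebo estimate is significant and more than twice as large as the estimated effect. This paper determines the designs in which $\delta^S$ can be learned when trends are not common.

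\medskip
I let a group's trend at each date depend on its unobserved type. The type may be a discrete label, a vector of factor loadings, or a continuous characteristic that enters trends nonlinearly. Treatments may depend on types in any way, and may even be a deterministic function of them. Treatment effects are unrestricted. The existing remedies for such confounding add conditions on the unobservables, for instance that every treated unit has untreated counterparts of a similar type. For $\delta^S$, it turns out that a condition on the observed design is enough.

\medskip
Take a set of groups and a set of dates, and call the resulting rectangle \emph{blind} if none of those groups remains untreated at any of those dates. Joiners in a blind rectangle have no control inside it. Define blind rectangles for leavers in the same way, and let $\rho$ be the largest share of all switches that one blind rectangle contains. I construct an estimator such that, in every design and for every integer $J$,
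\begin{equation}\label{eq:intro}
E\big|\widehat\delta-\delta^S\big|\le C\left[\eps_J+J^2\left(B\rho+\sigma\rho^{1/4}\right)\right].
\end{equation}
Here $\eps_J$ is the departure from common trends that remains once the groups are sorted into $J$ types in the best possible way, $B$ bounds the trends, $\sigma$ is the noise level, and $C$ is a universal constant. At the cost of a logarithm, $\rho^{1/4}$ can be replaced by $\rho^{1/2}$. Conversely, in every design, two types are enough to make the values $B\rho$ and $-B\rho$ of $\delta^S$ observationally equivalent. Therefore, $\delta^S$ can be estimated uniformly consistently if and only if $\rho\to0$.

\medskip
That condition is often mild in long panels. With staggered adoption, it says that no single date accounts for a fixed share of the adoptions. With treatments that turn on and off, it holds if spells are long and switching dates are spread out, or if switches are numerous and partly random. The result is specific to parameters like $\delta^S$: under the same assumptions, the average effect on the treated is not identified in any staggered design. It also requires a nonlinear estimator. In staggered designs, every estimator that is linear in the outcomes, $\DIDM$ included, has a worst-case bias of at least $B$.

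\medskip
The estimator in \eqref{eq:intro} solves a combinatorial problem. I therefore propose a second one, which only takes singular value decompositions and is suited to trends of approximately low rank. In a staggered design with $N$ switchers, its error is of order $B\rho+\sigma/\sqrt N$ up to logarithms, whatever the strength of the factors. No estimator improves on that order, and some logarithmic loss relative to common trends is unavoidable.

\medskip
These results have limits. They maintain that treatment does not respond to idiosyncratic shocks. The constants are not optimized. Finally, $\rho$ is at least $1/(2T)$ with $T$ periods, so the bounds say little about short panels such as the eight-year union panel above.

\medskip
This paper is related to the literature on panels with latent heterogeneity. The approximation of groups by finitely many types follows \citet{bm} and \citet{blm}. \citet{ai} identify the average effect on the treated in a nonparametric factor model, under a latent overlap condition. In linear factor models, \citet{abdik}, \citet{baing}, \citet{adss}, \citet{yw} and \citet{as} impute counterfactual outcomes under conditions on the assignment probabilities, or on the span or strength of the factors in the untreated cells. \citet{flp} allow general treatment patterns, under a condition tying the pattern to the unknown factors. \citet{awz} allow weak factors in a regression with a constant coefficient. \citet{rr} bound the violation of common trends and obtain partial identification. To my knowledge, no earlier paper gives a necessary and sufficient condition for estimating $\delta^S$ that involves the design alone.

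\medskip
The closest result is that of \citet{chatterjee}, who characterizes the deterministic patterns from which a whole low-rank matrix can be stably recovered, and who also argues through block approximations. His condition requires a dense pattern, and he lists sparse and non-asymptotic versions as open problems. Here the target and the controls may both be sparse, the data are noisy, and the whole matrix is typically not recoverable. The idea that averaging over treatment dates can stand in for assumptions on outcomes appears in \citet{chen}, who bounds the regret of synthetic control relative to the best fixed weights. Other borrowed tools are credited where they are used.

\medskip
Section \ref{sec:setup} describes the model. Section \ref{sec:main} characterizes the designs where $\delta^S$ can be learned. Section \ref{sec:pcr} studies the second estimator, and Section \ref{sec:ext} covers confidence intervals and other targets. All proofs are in the appendix.

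\section{Set up}\label{sec:setup}

There are $G$ groups observed over $T$ periods, with a binary treatment $D_{g,t}$. All expectations are conditional on the treatments and on any latent variables, so the design $(D_{g,t})_{g,t}$ is fixed. Let $Y_{g,t}(d)$ be the outcome of group $g$ at period $t$ if its current treatment is $d$ and its past treatments are the actual ones. This notation allows for dynamic effects. The observed outcome is $Y_{g,t}=Y_{g,t}(D_{g,t})$, and the effect in cell $(g,t)$ is $\Delta_{g,t}=E[Y_{g,t}(1)-Y_{g,t}(0)]$.

\medskip
From now on, cells have $t\ge2$. For $d\in\{0,1\}$, the switching and the stable cells with baseline treatment $d$ are
\[
\Sw_d=\{(g,t):D_{g,t-1}=d\ne D_{g,t}\},\qquad \St_d=\{(g,t):D_{g,t-1}=d=D_{g,t}\}.
\]
Let $N=\#\Sw_0+\#\Sw_1$, assumed positive. The target is
\[
\delta^S=\frac1N\sum_{(g,t)\in\Sw_0\cup\Sw_1}\Delta_{g,t}.
\]
This is the parameter of \citet{dcdh}, conditional on the design and with cells of equal size. Unequal sizes are covered in Section \ref{sec:ext}. Let $X_{g,t}=Y_{g,t}-Y_{g,t-1}$ and $e_{g,t}=X_{g,t}-E[X_{g,t}]$. The next two assumptions are in force everywhere, with known constants $B>0$ and $\sigma>0$.

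\begin{hyp}\label{hyp:bounded}
(Bounded trends) There are $G\times(T-1)$ matrices $\Gamma^0$ and $\Gamma^1$, with entries in $[-B,B]$, such that $E[Y_{g,t}(d)-Y_{g,t-1}]=\Gamma^d_{g,t}$ whenever $D_{g,t-1}=d$.
\end{hyp}
$\Gamma^d_{g,t}$ is the trend a group would follow if it kept its treatment, the object on which \citet{stayers} impose parallel trends. Without dynamic effects, one can take $\Gamma^d_{g,t}=E[Y_{g,t}(d)-Y_{g,t-1}(d)]$ in all cells. Outcome levels and treatment effects need not be bounded.

\begin{hyp}\label{hyp:noise}
(Sub-Gaussian shocks) For all real numbers $(v_{g,t})_{g,t}$,
\[
E\Big[\exp\Big(\sum_{g,t}v_{g,t}e_{g,t}\Big)\Big]\le\exp\Big(\frac{\sigma^2}{2}\sum_{g,t}v_{g,t}^2\Big).
\]
\end{hyp}
For Gaussian shocks, this says that their covariance matrix has no eigenvalue above $\sigma^2$. Heteroskedasticity, weak dependence over time and across groups, and unit roots in outcome levels are all allowed.

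\medskip
By construction, $X_{g,t}=\Gamma^d_{g,t}+e_{g,t}$ on $\St_d$ and $X_{g,t}=\Gamma^d_{g,t}+(1-2d)\Delta_{g,t}+e_{g,t}$ on $\Sw_d$. Any imputed trends $\widehat\Gamma=(\widehat\Gamma^0,\widehat\Gamma^1)$ thus give an estimator
\[
\widehat\delta(\widehat\Gamma)=\frac1N\sum_{d}(1-2d)\sum_{(g,t)\in\Sw_d}\big(X_{g,t}-\widehat\Gamma^d_{g,t}\big),
\]
whose error is
\begin{equation}\label{eq:error}
\widehat\delta(\widehat\Gamma)-\delta^S=\frac1N\sum_{d}(1-2d)\sum_{(g,t)\in\Sw_d}\big(\Gamma^d_{g,t}-\widehat\Gamma^d_{g,t}+e_{g,t}\big).
\end{equation}
$\DIDM$ imputes the average of $X$ over the cells of $\St_d$ at the same date.

\medskip
For a matrix $\Gamma$ and an integer $J\ge1$, let $\eps_J(\Gamma)$ be the smallest $\eps$ such that the groups can be partitioned into at most $J$ types with
\[
|\Gamma_{g,t}-\Gamma_{g',t}|\le\eps\quad\text{for all $t$ and all $g,g'$ of the same type.}
\]
Let $\eps_J=\max_d\eps_J(\Gamma^d)$. The assumptions under which \citet{dcdh} show that $\DIDM$ is unbiased give $\eps_1=0$. I will only need $\eps_J$ to be small for some moderate $J$, as in the following three models.
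\begin{enumerate}
\item With $J$ latent types, each having its own arbitrary trends, $\eps_J=0$.
\item If $\Gamma^d_{g,t}=f_{d,t}(a_g)$, where $a_g\in[0,1]^p$ and each $f_{d,t}$ is 1-Lipschitz for the sup norm, then $\eps_J\le1/k$ for $J=k^p$. The functions $f_{d,t}$ may be unrelated across dates.
\item If $\Gamma^0$ and $\Gamma^1$ have rank at most $r$, as with interactive fixed effects, then $\eps_J\le2B/k$ for $J=(2k+1)^r$. Indeed, their rows lie in a ball of radius $B$ of an $r$-dimensional normed space, and by the usual volume argument that many balls of radius $B/k$ cover it.
\end{enumerate}
Below, $C$ and $c$ are positive universal constants whose values may change from line to line. A data generating process (DGP) is always understood to satisfy Assumptions \ref{hyp:bounded} and \ref{hyp:noise}.

\section{Designs where the switchers' effect can be learned}\label{sec:main}

\subsection{Blind rectangles}

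A rectangle is a set of cells $A\times F$, where $A$ is any set of groups and $F$ is any set of dates, not necessarily consecutive.

\begin{mydef}
A rectangle is $d$-blind if it contains no cell of $\St_d$. Let
\[
\rho=\max_{d\in\{0,1\}}\ \max_{R\ d\text{-blind}}\ \frac{\#(R\cap\Sw_d)}{N}.
\]
\end{mydef}
The switches in one direction at one date form a blind rectangle, so $\rho\ge1/N$ and $\rho\ge1/(2T)$. The same type of quantity is used to prove lower bounds in communication complexity \citep[see][]{kn}. Although $\rho$ is a maximum over many rectangles, it is easy to bound in common designs. Let $\pi$ be the largest share of the $N$ switches that occur at a single date.

\begin{prop}\label{prop:rho}
\begin{enumerate}
\item If the design is staggered, meaning that $D_{g,t}\ge D_{g,t-1}$ in all cells, then $\rho=\pi$.
\item If any two switches of the same group are at least $h$ periods apart, then $\rho\le\lceil (T-1)/h\rceil\pi$.
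\item Suppose that the design is drawn one cell at a time, in order of dates, and that given the latent variables and all earlier draws, a group keeps its treatment with probability at least $q>0$. Then $N\rho\le2(G+T)/q$ with probability at least $1-\exp(-G-T)$.
\end{enumerate}
\end{prop}
When switches are spread evenly over time, Point 2 gives a $\rho$ of order at most $1/h$. Point 3 shows that latent overlap is one way of making $\rho$ small. Points 1 and 2 involve no randomness at all.

\subsection{A characterization result}

The estimator looks for trends that need few types and that fit the stable cells on average in every rectangle. Fix $d$. Rank the groups that have a cell in $\Sw_d$ by decreasing number of such cells, breaking ties arbitrarily, and label them $1,2,\dots$ in that order. Label the dates in the same way.\footnote{Groups that never switch get no label. They cannot help in the worst case, as they may all be of a type of their own.} For a rectangle $R$ of labelled groups and dates, let $m(R)$ be the largest label among its groups and dates. For any matrix $H$, let
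\begin{equation}\label{eq:norm}
|H|_d=\max_R\frac{\big|\sum_{(g,t)\in R\cap\St_d}H_{g,t}\big|}{\sqrt{m(R)\,\#(R\cap\St_d)}},
\end{equation}
where the maximum is over such rectangles that meet $\St_d$, and is zero if there is none. Let
\[
\eta=B\rho+\sigma\min\big\{\rho^{1/4},\ \rho^{1/2}\log^{3/2}(3N)\big\},\qquad
\Psi(\Gamma)=\min_{J\ge1}\big\{\eps_J(\Gamma)+J^2\eta\big\}.
\]
Finally, let $\widehat\Gamma^d$ minimize
\[
\Psi(\Gamma)\,\big(\sigma+|X-\Gamma|_d\big)^2
\]
over all matrices with entries in $[-B,B]$, and let $\widehat\delta_{R}=\widehat\delta(\widehat\Gamma)$.\footnote{The criterion is continuous and the set is compact. In case of ties, take the lexicographically smallest minimizer.} The estimator does not use the number of types or the model they come from.

\begin{thm}\label{thm:upper}
In every design and under every DGP,
\[
E\big|\widehat\delta_R-\delta^S\big|\le C\min_{J\ge1}\big\{\eps_J+J^2\eta\big\}.
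\]
\end{thm}

To see why $\rho$ appears, suppose that there is no noise and that there are exactly $J$ types. Pre-trends need not reveal the types, since two types may move together for a long time and separate just when one of them gets treated. But consider two explanations of the data, each with $J$ types. Cross-classifying the groups gives at most $J^2$ classes. Within a class, the gap between the two explanations' trends only depends on the date. If that gap is non-zero at some date, no group of the class can be a control at that date, because its trend would be observed. The cells where the two explanations disagree thus form at most $J^2$ blind rectangles for each $d$, and they contain a share at most $2J^2\rho$ of the switches. So the trends of almost all switchers are identified, although the types may not be.

\medskip
With noise, a rectangle with a few controls is hardly better than a blind one, and there are exponentially many rectangles to monitor. The main step of the proof, Lemma \ref{lem:rect}, shows that this creates no new obstacle. From any rectangle with too few controls to overcome the noise, one can extract an exactly blind rectangle that keeps a controlled fraction of its switches.

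\medskip
The next theorem shows that each ingredient of $J^2\eta$ is needed.

\begin{thm}\label{thm:lower}
\begin{enumerate}
\item In every design, there are two DGPs with $\eps_2=0$ and trends of rank at most one, under which the data have the same distribution and $\delta^S$ equals $B\rho$ and $-B\rho$ respectively.
\item In every design, every estimator $\widehat\delta$ satisfies $E|\widehat\delta-\delta^S|\ge\sigma/(4\sqrt N)$ under some DGP with $\Gamma^0=\Gamma^1=0$.
\item For every $J\ge2$, there are a design with $\rho\le4/J^2$ and two DGPs with $\eps_J=0$, under which the data have the same distribution and the values of $\delta^S$ differ by $0.3B$.
\end{enumerate}
\end{thm}
By Point 1, the term $B\rho$ is needed in every design. In a staggered design with one adopter per date, $\rho=1/N$, so by Point 2 no bound valid in all designs can improve on $\sigma\rho^{1/2}$. By Point 3, the factor $J^2$ in front of $B\rho$ cannot be replaced by one of smaller order. Together, the two theorems give the following characterization.

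\begin{cor}\label{cor:iff}
Fix $B$, $\sigma$, and non-negative numbers $(\overline\eps_J)_{J\ge2}$ tending to zero. Let $\mathcal P$ be the set of DGPs with $\eps_J\le\overline\eps_J$ for all $J\ge2$. Along any sequence of designs, there is an estimator of $\delta^S$ that is consistent uniformly over $\mathcal P$ if and only if $\rho\to0$. In that case, $\widehat\delta_R$ is such an estimator. The same holds if $\mathcal P$ is the set of DGPs with at most $J$ types, for a fixed $J\ge2$, or with trends of rank at most $r$, for a fixed $r\ge1$.
\end{cor}
The condition does not depend on the model. A design that can withstand two latent types can also withstand any fixed number of factors, or a nonparametric latent characteristic. Only the rate changes: with $p$-dimensional Lipschitz types and $\eta\le1$, Theorem \ref{thm:upper} gives an error of order $\eta^{1/(2p+1)}$.

\subsection{Linear estimators, and the effect on the treated}

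Corollary \ref{cor:iff} extends neither to the usual estimators nor to the usual parameter. Let $\delta^{TR}$ be the average of $\Delta_{g,t}$ over all treated cells.

\begin{prop}\label{prop:linear}
Consider any staggered design.
\begin{enumerate}
\item Any estimator that is affine in the outcomes, with coefficients depending only on the design, has a bias for $\delta^S$ of at least $B$ in absolute value under some DGP with $\eps_2=0$.
\item If no group is treated at period 1, there are two DGPs with $\eps_2=0$ and no dynamic effects, under which the data have the same distribution and the values of $\delta^{TR}$ differ by at least $B$.
\end{enumerate}
\end{prop}
Point 1 covers $\DIDM$, two-way fixed effects regressions, and their versions with group-specific trends, however many adoption dates there are. Point 2 gives a new reason to target switchers. \citet{dcdh} introduced $\delta^S$ to cope with heterogeneous effects. It also survives heterogeneous trends, whereas $\delta^{TR}$ does not.

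\section{A polynomial-time estimator}\label{sec:pcr}

This section assumes that the switches have been arranged into triangular patterns.

\begin{mydef}
A ladder is a value $d$ and a sequence of cohorts $(A_1,t_1),\dots,(A_K,t_K)$, where each $A_k$ is a non-empty set of groups, $A_k\times\{t_k\}\subset\Sw_d$, and $A_k\times\{t_l\}\subset\St_d$ for all $l<k$.
\end{mydef}
In a ladder, each cohort is a control for all the earlier ones. This forces the $A_k$ to be disjoint and the $t_k$ to be distinct. Fix a partition of the $N$ switching cells into the cohorts of $M$ ladders. Let $\overline\rho$ be the sum across ladders of the size of the largest cohort, divided by $N$. A $d$-blind rectangle meets at most one cohort of each ladder with baseline $d$, so $\rho\le\overline\rho$.

\medskip
A staggered design is a single ladder, with $\overline\rho=\rho$. If the switches of each group are at least $h$ periods apart, cut the dates into windows of length $h$. The joiners of each window form a ladder, and so do its leavers. Then $M\le2\lceil(T-1)/h\rceil$ and $\overline\rho\le M\pi$.

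\medskip
To compute the estimator, split each ladder into sub-ladders by putting together the cohorts whose size lies in $[n,2n)$, for $n=1,2,4,\dots$. Consider a sub-ladder with $K$ cohorts, renumbered in order. For $l<k$, let $Z_{k,l}$ be the average of $X_{g,t_l}$ over $g\in A_k$. For each $k$, let
\[
x_k=(Z_{k,l})_{l<k},\qquad y_k=(Z_{j,k})_{j>k},\qquad Z_{(k)}=(Z_{j,l})_{j>k,\,l<k}.
\]
These are the past trends of cohort $k$, the current trends of later cohorts, and the past trends of later cohorts. Set to zero the singular values of $Z_{(k)}$ that do not exceed
\[
\tau=32\,\sigma\sqrt{K/n}\,\log_2(2K),
\]
and let $Z_{(k)}^\dagger$ be the Moore--Penrose inverse of the result. Let
\begin{equation}\label{eq:pcr}
h_k=x_k'Z_{(k)}^\dagger y_k,
\end{equation}
with $h_k=0$ if $Z_{(k)}$ is empty. Impute $h_k$, censored to $[-B,B]$, as the trend of each switching cell of cohort $k$. Let $\widehat\delta_L$ be the resulting estimator $\widehat\delta(\widehat\Gamma)$.

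\begin{thm}\label{thm:pcr}
Suppose that $\Gamma^0$ and $\Gamma^1$ are each within $\sigma/\sqrt N$, entry by entry, of a matrix of rank at most $r$, with $r\ge1$. Then
\[
E\big|\widehat\delta_L-\delta^S\big|\le C\,r\log\Big(3+\frac{NB^2}{\sigma^2}\Big)\left[B\overline\rho+\sigma\sqrt{\frac MN}\,\log^{3/2}(3N)\right].
\]
\end{thm}
The estimator does not use $r$, and the bound is linear in $r$, whereas Theorem \ref{thm:upper} would require a number of types exponential in $r$. If each group switches about every $h$ periods and switching dates are evenly spread, the bracket is of order $B/h+\sigma/\sqrt G$ up to logarithms.

\medskip
Formula \eqref{eq:pcr} is not new. It is the principal component version of synthetic control \citep{ass,adss}, applied to cohort averages as in \citet{as}. Existing analyses assume that the treated cohort's loadings lie in the span of the controls' loadings, and that the current factors lie in the span of past factors. Theorem \ref{thm:pcr} assumes neither. The reason is that every failure of such a condition uses up one of the $r$ available dimensions. Without noise, this count is related to the minimal rank of triangular completions \citep{woerdeman}. With noise, the proof replaces the rank by a log-determinant, a device familiar from \citet{laiwei}, and shows that it also controls the estimated principal components. Some cohorts may be badly predicted, but the average error is small.

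\medskip
The logarithms in Theorem \ref{thm:pcr} cannot all be removed.

\begin{thm}\label{thm:log}
Suppose that $B\ge\sigma$. In every staggered design with $N\ge2$, every estimator $\widehat\delta$ satisfies
\[
E\big|\widehat\delta-\delta^S\big|\ge c\left[B\rho+\frac{\sigma\log^{1/4}N}{\sqrt N}\right]
\]
under some DGP with trends of rank at most one.
\end{thm}
For fixed $r$, $B$ and $\sigma$, $\widehat\delta_L$ is thus minimax up to logarithms in every staggered design. If no cohort has more than $\sqrt N$ groups, replacing common trends by an arbitrary factor model multiplies the rate $N^{-1/2}$ by a factor between $\log^{1/4}N$ and $\log^{5/2}N$. I do not know the exact exponent.

\section{Extensions}\label{sec:ext}

First, one can construct confidence intervals that are valid in finite samples. Suppose one knows that $\eps_J\le\eps$ for given $J$ and $\eps$, and let $x=\sqrt{2\log(34/\alpha)}$. Collect the values of $\widehat\delta(\Gamma)$ over all pairs of matrices with entries in $[-B,B]$ such that $\eps_J(\Gamma^d)\le\eps$ and $|X-\Gamma^d|_d\le\sigma x$ for both $d$. Take their convex hull, and widen it by $\sigma x/\sqrt N$ on each side. By \eqref{eq:error}, Assumption \ref{hyp:noise} and inequality \eqref{eq:tail} below, this interval misses $\delta^S$ with probability at most $(16+16+2)\exp(-x^2/2)=\alpha$. By Lemma \ref{lem:stab}, its length never exceeds $4\eps+CJ^2\eta x$.

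\medskip
Second, Lemmas \ref{lem:rect} and \ref{lem:stab} are proved for arbitrary weights. Theorem \ref{thm:upper}, with $\eta=B\rho+\sigma\rho^{1/4}$, and Corollary \ref{cor:iff} therefore hold for any weighted average of the switchers' effects, for instance with weights proportional to cell sizes. One only has to use the weights when computing $\rho$ and ranking groups and dates. With a treatment taking a fixed number of values, the same argument applies to each baseline value in turn.

\medskip
Third, those lemmas do not use the fact that the cells come from a treatment design. Consider any pattern of observed entries, dense or sparse, and any weights on the missing entries. The same proofs show that bounded matrices of fixed rank can be completed with vanishing weighted absolute error if and only if the largest weight of a fully unobserved rectangle goes to zero. This holds whether the entries are observed exactly or with sub-Gaussian noise. It does not cover the adversarial perturbations considered by \citet{chatterjee}.

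\section{Conclusion}

The average effect among switchers does not require common trends. When trends depend on latent types, it can be estimated uniformly consistently exactly when no blind rectangle holds a fixed share of the switches. That condition involves the treatments only, so researchers can assess it before looking at outcomes. When the switches can be arranged into a few long ladders and trends have low rank, a simple spectral estimator comes close to the precision available under common trends. Whether some polynomial-time estimator is consistent in all designs with $\rho\to0$ remains open.

\appendix

\section{Proofs}

\subsection*{Three useful lemmas}

The first two lemmas share the following setting. $\St$ is a set of cells of a finite matrix. The weights $w_{g,t}\ge0$ vanish on $\St$ and sum to at most one, and $w(R)$ is the weight of a set $R$. Every rectangle disjoint from $\St$ has weight at most $\rho\in(0,1]$. Rows and columns of zero weight are discarded. The other rows are labelled $1,2,\dots$ by decreasing total weight, and so are the other columns. Let $\overline m$ be the largest label, let $\ell=1+\lceil\log_2\overline m\rceil$, and let $|\cdot|_\St$ be the seminorm \eqref{eq:norm} with $\St$ in place of $\St_d$.

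\begin{lem}\label{lem:rect}
Let $a\ge0$, and let $R$ be a rectangle that, for every integer $m$, contains at most $am$ cells of $\St$ whose two labels are at most $m$. If $a\le\rho$, then $w(R)\le18\rho$. If $a>\rho$, then
\[
w(R)\le18\min\big\{a^{2/3}\rho^{1/3},\ (a\rho\ell)^{1/2}\big\}.
\]
\end{lem}

\subsubsection*{Proof of Lemma \ref{lem:rect}}

Let $w_i$ be the weight of row $i$, with $w_i=0$ beyond the last row. If numbers $x_i\ge0$ satisfy $\sum_{i\le m}x_i\le bm$ for all $m$, then
\[
\sum_iw_ix_i=\sum_m(w_m-w_{m+1})\sum_{i\le m}x_i\le b\sum_m(w_m-w_{m+1})m\le b.
\]
Hence, for any real $k\ge1$,
\begin{equation}\label{eq:markov}
\text{the rows with $x_i>k$ have total weight at most $b/k$.}
\end{equation}
The same holds for columns. View the rows and columns of $R$ as the vertices of a bipartite graph whose edges are the cells of $R\cap\St$. I use two random selections, of the kind used to find independent sets in sparse graphs \citep[see][]{alonspencer}.

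\medskip
\emph{First selection.} Direct each edge from its endpoint with the larger label to the other one, and from the row in case of a tie. Edges leaving a vertex of label at most $m$ have both labels at most $m$. So \eqref{eq:markov} applies to out-degrees with $b=a$, and deleting the rows and columns with out-degree above $k$ removes a weight of at most $2a/k$.

Mark each remaining vertex independently with probability $1/(2k)$, and keep the marked vertices that have no marked out-neighbor. The kept rows and columns span no edge, so they form a rectangle of weight at most $\rho$. Now take a remaining cell $(g,t)$ of positive weight. It is not an edge, so the following four events involve disjoint sets of vertices: $g$ is marked, $t$ is marked, no out-neighbor of $g$ is marked, and no out-neighbor of $t$ is marked. Each of the last two has probability at least $1/2$ by the union bound. The cell is thus kept with probability at least $1/(16k^2)$. Taking expectations,
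\begin{equation}\label{eq:sel1}
w(R)\le2a/k+16k^2\rho.
\end{equation}

\emph{Second selection.} For $j=0,\dots,\ell-1$, let $R_j$ be the part of $R$ with row labels in $(2^{j-1},2^j]$ and column labels at most $2^j$. These rectangles cover the cells of $R$ whose row label is at least their column label. Let $x_i$ be the number of edges of row $i$ in the $R_j$ that contains that row. For $i\le m$, those edges have both labels at most $2m$. So \eqref{eq:markov} applies with $b=2a$, and deleting the rows with $x_i>k$ removes a weight of at most $2a/k$.

In $R_j$, mark each column independently with probability $1/(2k)$. Keep the marked columns, and the remaining rows with no marked neighbor. This rectangle has no edge, and it contains each remaining cell of positive weight with probability at least $1/(4k)$. So the remaining weight of $R_j$ is at most $4k\rho$. Summing over $j$, and repeating the argument with rows and columns exchanged,
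\begin{equation}\label{eq:sel2}
w(R)\le4a/k+8k\ell\rho.
\end{equation}

With $k=1$, \eqref{eq:sel1} gives $w(R)\le18\max(a,\rho)$. This settles the case $a\le\rho$, and gives the second bound when $\rho<a\le\rho\ell$. When $a>\rho$, \eqref{eq:sel1} with $k=(a/\rho)^{1/3}$ gives the first bound. When $a>\rho\ell$, \eqref{eq:sel2} with $k=(a/(\rho\ell))^{1/2}$ gives the second one.

\begin{lem}\label{lem:stab}
Let $\phi=\min\{\rho^{1/4},\ (\rho\ell)^{1/2}(1+\log(1/\rho))\}$. For all matrices $\Gamma,\widetilde\Gamma$ with entries in $[-B,B]$ and all $J,\widetilde J\ge1$,
\[
\sum_{g,t}w_{g,t}\big|\Gamma_{g,t}-\widetilde\Gamma_{g,t}\big|\le\eps_J(\Gamma)+\eps_{\widetilde J}(\widetilde\Gamma)+CJ\widetilde J\big(B\rho+\phi\,|\Gamma-\widetilde\Gamma|_\St\big).
\]
\end{lem}

\subsubsection*{Proof of Lemma \ref{lem:stab}}

Let $H=\Gamma-\widetilde\Gamma$, $h=|H|_\St$, and $\eps=\eps_J(\Gamma)+\eps_{\widetilde J}(\widetilde\Gamma)$. Intersecting the two optimal partitions gives at most $J\widetilde J$ classes of rows, within which $H$ varies by at most $\eps$ in each column. For $u>0$ and a class $A$, consider the two rectangles
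\[
A\times\{t:H_{g,t}\ge u\text{ for all }g\in A\},\qquad A\times\{t:H_{g,t}\le-u\text{ for all }g\in A\}.
\]
Every cell with $|H_{g,t}|\ge u+\eps$ lies in one of these at most $2J\widetilde J$ rectangles.

Take one of them, and suppose that it has $o\ge1$ cells of $\St$ with both labels at most $m$. Applying the definition of $h$ to its part with labels at most $m$ gives $uo\le h\sqrt{mo}$, that is, $o\le(h/u)^2m$. So Lemma \ref{lem:rect} applies with $a=(h/u)^2$. Let $W(u)$ be the minimum of one and the bound of that lemma. Since $|H_{g,t}|\le2B$,
\[
\sum_{g,t}w_{g,t}|H_{g,t}|\le\eps+2J\widetilde J\int_0^{2B}W(u)\,du.
\]
For $u\ge h\rho^{-1/2}$ we have $W(u)\le18\rho$, which contributes at most $36B\rho$ to the integral. If $h>0$, the rest of the integral is bounded by each of
\begin{align*}
h\rho^{1/4}+\int_{h\rho^{1/4}}^\infty18(h/u)^{4/3}\rho^{1/3}\,du&=55\,h\rho^{1/4},\\
h\rho^{1/2}+\int_{h\rho^{1/2}}^{h\rho^{-1/2}}18(h/u)(\rho\ell)^{1/2}\,du&=h\rho^{1/2}+18\,h(\rho\ell)^{1/2}\log(1/\rho).
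\end{align*}
The result follows.

\medskip
The third lemma is deterministic. Hereafter, $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.

\begin{lem}\label{lem:pcr}
Let $\lambda>0$ and let $Z=L+U$ be a $K\times K$ matrix, where $\|U\|\le\lambda$ and all non-zero singular values of $L$ are at least $\lambda/2$. Define $h_k$ by \eqref{eq:pcr} with threshold $\tau=2\lambda\log_2(2K)$, and let $\Phi=\log\det(I+L'L/\lambda^2)$. Then, for all $b>0$,
\[
\sum_{k=1}^K\min\{|h_k-L_{k,k}|,\,b\}\le C(\tau+b)\Phi.
\]
\end{lem}

\subsubsection*{Proof of Lemma \ref{lem:pcr}}

By rescaling, assume $\lambda=1$, so $\tau\ge2$. Let $\iota_k$ be the $k$th basis vector, and let $\Pi_{>k}$ and $\Pi_{<k}$ be the projections on the coordinates above and below $k$. Padding with zeros does not change $h_k$, so we may write
\[
Z_{(k)}=\Pi_{>k}Z\Pi_{<k},\qquad x_k=\Pi_{<k}Z'\iota_k,\qquad y_k=\Pi_{>k}Z\iota_k.
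\]
Let $Q_k=Z_{(k)}Z_{(k)}^\dagger$ and $P_k=Z_{(k)}^\dagger Z_{(k)}$. These are the orthogonal projections on the left and right singular vectors of $Z_{(k)}$ with singular value above $\tau$. Transposing $Z$, $L$ and $U$ and reversing the order of the indices preserves the hypotheses and $\Phi$, and exchanges the roles of $Q_k$ and $P_k$. This is what ``by symmetry'' refers to below.

I use the classical logarithmic bound on triangular truncation \citep{kp}:
\begin{equation}\label{eq:trunc}
\text{the strictly lower or upper part of any $K\times K$ matrix $F$ has norm at most $(\tau/2)\|F\|$.}
\end{equation}
To check it, sort the entries $(k,l)$ with $k>l$ by the leading binary digit at which $k-1$ and $l-1$ differ. This gives $\lceil\log_2K\rceil\le\tau/2$ matrices. Each is made of submatrices of $F$ with disjoint rows and disjoint columns, so has norm at most $\|F\|$.

\medskip
\emph{Step 1: most rows of $L$ are well represented by later rows.} For $k=0,\dots,K$, let $V_k=I+L'\Pi_{>k}L$. For a vector $z$, let $\alpha_k(z)=(z'LV_k^{-1}L'z)^{1/2}$, $f=V_k^{-1}L'z$ and $\omega=\Pi_{>k}Lf$. As $L'\omega=(V_k-I)f$,
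\begin{equation}\label{eq:ridge}
\omega=\Pi_{>k}\omega,\qquad L'(z-\omega)=f,\qquad\|\omega\|^2+\|f\|^2=\alpha_k(z)^2.
\end{equation}
Let $a_k=\alpha_k(\iota_k)$, and let $\omega_k,f_k$ be the vectors associated with $z=\iota_k$. Since $V_{k-1}=V_k+L'\iota_k\iota_k'L$, we have $\det V_{k-1}=(1+a_k^2)\det V_k$ and $\iota_k'LV_{k-1}^{-1}L'\iota_k=a_k^2/(1+a_k^2)$. In particular, $\sum_k\log(1+a_k^2)=\Phi$. By symmetry, there are vectors $\nu_k,\widetilde f_k$ and numbers $c_k\ge0$ with
\[
\nu_k=\Pi_{<k}\nu_k,\qquad L(\iota_k-\nu_k)=\widetilde f_k,\qquad\|\nu_k\|^2+\|\widetilde f_k\|^2=c_k^2,\qquad\sum_k\log(1+c_k^2)=\Phi.
\]

\emph{Step 2: a bound for triangular families of vectors.} Let $F$ be strictly lower triangular with $\|F\|\le1$ and columns $z_1,\dots,z_K$. Write $V_k^{-1}=\sum_{j=1}^k\Omega_j$, where $\Omega_1=V_1^{-1}$ and $\Omega_j=V_j^{-1}-V_{j-1}^{-1}$ are positive semi-definite. For $k\ge j$ we have $z_k=\Pi_{>j}z_k$, so $\sum_{k\ge j}z_kz_k'\preceq\Pi_{>j}FF'\Pi_{>j}\preceq\Pi_{>j}$. Hence
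\begin{align}
\sum_k\alpha_k(z_k)^2&=\sum_j\operatorname{tr}\Big(L\Omega_jL'\sum_{k\ge j}z_kz_k'\Big)\le\sum_j\sum_{i>j}\iota_i'L\Omega_jL'\iota_i\nonumber\\
&=\sum_{i\ge2}\iota_i'LV_{i-1}^{-1}L'\iota_i=\sum_{i\ge2}\frac{a_i^2}{1+a_i^2}\le\Phi.\label{eq:carleson}
\end{align}

\emph{Step 3: the same bound for the estimated singular vectors.} Let $\mathcal Q$ be the supremum of $(\sum_k\|Q_kF\iota_k\|^2)^{1/2}$ over strictly lower triangular $F$ with $\|F\|\le1$. Define $\mathcal R$ in the same way, with $P_k$ and strictly upper triangular $F$. Both are finite.

Take $z=\Pi_{>k}z$, and $\omega,f$ as in \eqref{eq:ridge}. For any vector $v$, $\|Q_kv\|\le\|P_kZ_{(k)}'v\|/\tau$. Moreover, $Z_{(k)}'(z-\omega)=\Pi_{<k}(f-U'\omega+U'z)$. Therefore
\[
\|Q_kz\|\le\|\omega\|+\frac{\|f\|+\|\omega\|+\|P_k\Pi_{<k}U'z\|}{\tau}\le2\alpha_k(z)+\frac{\|P_k\Pi_{<k}U'z\|}{\tau}.
\]
Apply this to the columns $z_k$ of $F$. The vectors $\Pi_{<k}U'z_k$ are the columns of the strictly upper part of $U'F$, whose norm is at most $\tau/2$ by \eqref{eq:trunc}. With \eqref{eq:carleson}, this gives $\mathcal Q\le2\sqrt\Phi+\mathcal R/2$. By symmetry, $\mathcal R\le2\sqrt\Phi+\mathcal Q/2$. So $\mathcal Q$ and $\mathcal R$ are at most $4\sqrt\Phi$. Let $q_k=\|Q_k\Pi_{>k}U\iota_k\|$ and $p_k=\|P_k\Pi_{<k}U'\iota_k\|$. Using \eqref{eq:trunc} again,
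\begin{equation}\label{eq:pq}
\sum_kq_k^2\le4\tau^2\Phi,\qquad\sum_kp_k^2\le4\tau^2\Phi.
\end{equation}

\emph{Step 4: the prediction error.} By Step 1, $x_k=Z_{(k)}'\omega_k+\xi_k$ and $y_k=Z_{(k)}\nu_k+\zeta_k$, where
\[
\xi_k=\Pi_{<k}(f_k-U'\omega_k+U'\iota_k),\qquad\zeta_k=\Pi_{>k}(\widetilde f_k-U\nu_k+U\iota_k).
\]
Thus $\|P_k\xi_k\|\le2a_k+p_k$ and $\|Q_k\zeta_k\|\le2c_k+q_k$. Let $L^+$ be the Moore--Penrose inverse of $L$. Expanding,
\begin{align*}
h_k&=\omega_k'Q_kZ_{(k)}\nu_k+\omega_k'Q_k\zeta_k+\xi_k'P_k\nu_k+\xi_k'Z_{(k)}^\dagger\zeta_k,\\
L_{k,k}&=\omega_k'L\nu_k+\omega_k'\widetilde f_k+f_k'\nu_k+f_k'L^+\widetilde f_k.
\end{align*}
We have $\|Z_{(k)}-Q_kZ_{(k)}\|\le\tau$, $\omega_k'Z_{(k)}\nu_k=\omega_k'(L+U)\nu_k$, $\|L^+\|\le2$, $Z_{(k)}^\dagger=P_kZ_{(k)}^\dagger Q_k$ and $\|Z_{(k)}^\dagger\|\le1/\tau$. Hence
\begin{align*}
|h_k-L_{k,k}|&\le(\tau+5)a_kc_k+a_k(2c_k+q_k)+c_k(2a_k+p_k)+\frac{(2a_k+p_k)(2c_k+q_k)}{\tau}\\
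&\le C\tau(a_k^2+c_k^2)+C(p_k^2+q_k^2)/\tau.
\end{align*}
By Step 1, at most $2\Phi/\log2$ indices have $\max(a_k,c_k)>1$, and each contributes at most $b$ to the sum. Over the other indices, $\sum(a_k^2+c_k^2)\le2\Phi/\log2$, because $x\log2\le\log(1+x)$ on $[0,1]$. Together with \eqref{eq:pq}, this proves the lemma.

\subsection*{Proof of Proposition \ref{prop:rho}}

I start with Point 2. Suppose that a $d$-blind rectangle contains cells $(g,t)$ and $(g',t')$ of $\Sw_d$ with $0<t'-t<h$. Group $g'$ does not switch at dates $t,\dots,t'-1$, so $(g',t)\in\St_d$. That cell is in the rectangle, a contradiction. So the rectangle's cells in $\Sw_d$ occur on at most $\lceil(T-1)/h\rceil$ dates, each of which has at most $\pi N$ switches.

\medskip
In a staggered design, Point 2 applies with $h=T-1$ and gives $\rho\le\pi$. The switches at one date form a $0$-blind rectangle, so $\rho\ge\pi$.

\medskip
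For Point 3, fix $d$ and a rectangle, and let $k=\lceil2(G+T)/q\rceil$. If the rectangle is $d$-blind and has at least $k$ cells in $\Sw_d$, then the first $k$ of its cells to be drawn with baseline $d$ all switch. This has probability at most $(1-q)^k\le\exp(-2(G+T))$. There are at most $2^{G+T}$ choices of $d$ and of the rectangle, and the union bound concludes.

\subsection*{Proof of Theorem \ref{thm:upper}}

Fix $d$ such that $\Sw_d$ is not empty. At most $4^m$ rectangles have $m(R)=m$. By Assumption \ref{hyp:noise} and the union bound, for all $x>0$,
\begin{equation}\label{eq:tail}
P(|e|_d>\sigma x)\le\min\Big\{1,\ \sum_{m\ge1}2\cdot4^m\exp(-mx^2/2)\Big\}\le16\exp(-x^2/2).
\end{equation}
Let $\kappa=1+|e|_d/\sigma$ and $\widehat\kappa=1+|X-\widehat\Gamma^d|_d/\sigma$. By \eqref{eq:tail}, $E[\kappa^2]\le C$. Write $\Psi=\Psi(\Gamma^d)$ and $\widehat\Psi=\Psi(\widehat\Gamma^d)$, and let $J$ and $\widehat J$ attain those minima. Since $X-\Gamma^d=e$ on $\St_d$, the definition of $\widehat\Gamma^d$ implies
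\begin{equation}\label{eq:basic}
\widehat\Psi\le\widehat\Psi\,\widehat\kappa^2\le\Psi\kappa^2.
\end{equation}

Apply Lemma \ref{lem:stab} with $\St=\St_d$ and weights $1/N$ on $\Sw_d$. Labels are at most $N$ and $\rho\ge1/N$, so $B\rho+\sigma\phi\le C\eta$. Also, $|\widehat\Gamma^d-\Gamma^d|_d\le\sigma(\kappa+\widehat\kappa)$ and $J\widehat J\eta\le(\Psi\widehat\Psi)^{1/2}$. Therefore
\[
\frac1N\sum_{(g,t)\in\Sw_d}\big|\widehat\Gamma^d_{g,t}-\Gamma^d_{g,t}\big|\le\Psi+\widehat\Psi+C(\Psi\widehat\Psi)^{1/2}(\kappa+\widehat\kappa)\le C\Psi\kappa^2,
\]
where the last inequality uses \eqref{eq:basic}. The expectation of the left-hand side is thus at most $C\Psi(\Gamma^d)$. Finally, by Assumption \ref{hyp:noise}, the shocks in \eqref{eq:error} contribute at most $\sigma/\sqrt N\le\sigma\rho^{1/2}\le\eta$ in expected absolute value. Summing over $d$ gives the result.

\subsection*{Proof of Theorem \ref{thm:lower}}

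The lower bounds use the following DGPs. Given trends $\Gamma=(\Gamma^0,\Gamma^1)$ and effects $(\Delta_{g,t})$, let the $e_{g,t}$ be independent $\mathcal N(0,\sigma^2)$ variables and set period-1 outcomes to zero. For $t\ge2$ and $d=D_{g,t-1}$, let
\[
Y_{g,t}(d)=Y_{g,t-1}+\Gamma^d_{g,t}+e_{g,t},\qquad Y_{g,t}(1-d)=Y_{g,t}(d)+(1-2d)\Delta_{g,t}.
\]
Let $P_\Gamma$ be the DGP obtained with $\Delta_{g,t}=-(1-2d)\Gamma^d_{g,t}$. Under $P_\Gamma$, $X=e$ on the switching cells. So the distribution of the data depends on $\Gamma^d$ only through its entries in $\St_d$, and
\begin{equation}\label{eq:deltaP}
\delta^S=-\frac1N\sum_d(1-2d)\sum_{(g,t)\in\Sw_d}\Gamma^d_{g,t}.
\end{equation}
I also use Le Cam's two-point inequality. Suppose that $\delta^S=\delta_0$ under one mixture of DGPs and $\delta^S=\delta_1$ under another, and that the two distributions of the data are at total variation distance $v$. Then any estimator has an expected absolute error of at least $|\delta_1-\delta_0|(1-v)/2$ under one of the DGPs involved.

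\subsubsection*{Proof of the first point}

Let $d$ and $R$ attain $\rho$. Take $\Gamma^{1-d}=0$, and $\Gamma^d$ equal to $B$ or to $-B$ times the indicator of $R$. These matrices have rank one and at most two distinct rows, and they vanish on $\St_d$. By \eqref{eq:deltaP}, the two values of $\delta^S$ are $B\rho$ and $-B\rho$.

\subsubsection*{Proof of the second point}

Take $\Gamma=0$, and all effects equal to $\sigma/(2\sqrt N)$ or all equal to its opposite. The two means of $X$ are at Euclidean distance $\sigma$, so $v=P(|\mathcal N(0,1)|\le1/2)<1/2$. Le Cam's inequality gives the result.

\subsubsection*{Proof of the third point}

Groups are pairs $(i,j)\in\{1,\dots,J\}^2$, all untreated at period 1. The panel is a succession of $9^J$ episodes, one for each pair of vectors $x,y\in\{0,1,2\}^J$. In episode $(x,y)$, let $f_i=1\{x_i\ne0\}$ and $\widetilde f_j=1\{y_j=0\}$. At the episode's first date, the groups with $f_i\ne\widetilde f_j$ join the treatment. They then leave it, one per date, and the episode ends when all groups are untreated. Each group joins in a share $5/9$ of the episodes, so $N=(10/9)J^29^J$.

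\medskip
A $1$-blind rectangle contains at most one leaver per episode, because a later leaver is stable and treated when an earlier one leaves. Now let $A\times F$ be $0$-blind, and let $k=\sqrt{\#A}$. If $F$ contains the first date of an episode, all groups in $A$ join at that date. The set $A$ has at least $k$ distinct first coordinates or at least $k$ distinct second coordinates. In the first case, given $y$, the requirement that all of $A$ join fixes at least $k$ of the $f_i$. The second case is symmetric. So this happens in a share at most $(2/3)^k$ of the episodes, and the rectangle contains at most $k^2(2/3)^k9^J\le4\cdot9^J$ joiners. Hence $\rho\le4\cdot9^J/N\le4/J^2$.

\medskip
In both DGPs, let $\Gamma^1=0$, and let $\Gamma^0$ vanish except at the episodes' first dates. There, let it equal $Bf_i$ in the first DGP and $B\widetilde f_j$ in the second. Both have at most $J$ types, and they agree on $\St_0$. By \eqref{eq:deltaP}, their values of $\delta^S$ differ by $BJ^29^J(2/3-1/3)/N=0.3B$.

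\subsection*{Proof of Corollary \ref{cor:iff}}

If $\rho\to0$, then $\eta\to0$. By Theorem \ref{thm:upper}, the limit superior of the worst-case expected error of $\widehat\delta_R$ is then at most $C\overline\eps_J$ for every $J\ge2$, so it is zero. The same argument applies to the other two classes, using the bounds on $\eps_J$ in Section \ref{sec:setup}.

\medskip
Conversely, each class contains the two DGPs in Point 1 of Theorem \ref{thm:lower}. Under one of them, any estimator is at distance at least $B\rho$ from $\delta^S$ with probability at least $1/2$. So uniform consistency requires $\rho\to0$.

\subsection*{Proof of Proposition \ref{prop:linear}}

Let $t_1<\dots<t_K$ be the adoption dates, $A_1,\dots,A_K$ the corresponding cohorts, and $A_0$ the set of the other groups. For signs $s,\xi_0,\dots,\xi_K\in\{-1,1\}$, let $\Gamma^0_{g,t_l}=sB\xi_k\xi_l$ for $g\in A_k$, and set all other trends to zero. Then $\eps_2=0$, and $\delta^S=-sB$ under $P_\Gamma$. No group of $A_l$ is stable at $t_l$. So averaging over uniformly drawn $\xi$ makes the mean of every outcome zero. The average bias of an affine estimator with intercept $\beta$ is thus $\beta+sB$. For one value of $s$ this is at least $B$ in absolute value, which proves Point 1.

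\medskip
For Point 2, let $n_s=\sum_gD_{g,s}$. Since $\sum_{s=2}^T1/[(T-s+1)(T-s+2)]<1$, there is a date $s\ge2$ with $n_s(T-s+1)(T-s+2)\ge\sum_tn_t$. With independent $\mathcal N(0,\sigma^2)$ shocks, let
\[
Y_{g,t}(1)=\sum_{2\le t'\le t}e_{g,t'},\qquad Y_{g,t}(0)=Y_{g,t}(1)\pm BD_{g,s}\max(t-s+1,0).
\]
The trends are $\Gamma^1=0$ and $\Gamma^0_{g,t}=\pm BD_{g,s}1\{t\ge s\}$, so $\eps_2=0$. The last term in $Y_{g,t}(0)$ vanishes on untreated cells, so the data do not depend on its sign. The two values of $\delta^{TR}$ differ by $Bn_s(T-s+1)(T-s+2)/\sum_tn_t\ge B$.

\subsection*{Proof of Theorem \ref{thm:pcr}}

Consider a sub-ladder with baseline $d$ and $K$ cohorts of sizes in $[n,2n)$, so that $nK\le N$. Let $\lambda=16\sigma\sqrt{K/n}$ and $\Lambda=\log(3+NB^2/\sigma^2)$. For all $k$ and $l$, let $\Theta_{k,l}$ be the average over $A_k\times\{t_l\}$ of the low-rank approximation of $\Gamma^d$. The matrix $\Theta$ has rank at most $r$, and $\|\Theta\|\le K(B+\sigma/\sqrt N)$.

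\medskip
Let $U_0$ be the strictly lower triangular matrix with entries $Z_{k,l}-\Theta_{k,l}$. It is the sum of an approximation error, of norm at most $K\sigma/\sqrt N\le\sigma\sqrt{K/n}$, and of a matrix $\overline e$ of averaged shocks. For unit vectors $u$ and $v$, $u'\overline ev$ is a linear combination of distinct shocks whose squared coefficients sum to at most $1/n$. The unit sphere of $\mathbb R^K$ has a $1/4$-net with at most $9^K$ points, and $\|\overline e\|$ is at most twice the maximum of $u'\overline ev$ over pairs of points of that net \citep[Sections 4.2 and 4.4]{vershynin}. By Assumption \ref{hyp:noise},
\[
P\big(\|\overline e\|>7\sigma\sqrt{K/n}\big)\le81^K\exp(-49K/8)\le\exp(-K).
\]
Outside of that event, $\|U_0\|\le\lambda/2$.

\medskip
Use the singular value decomposition to write $\Theta=L+\Theta_0$, where $\Theta_0$ collects the singular values that do not exceed $\lambda/2$. The absolute diagonal entries of $\Theta_0$ sum to at most its nuclear norm, hence to at most $r\lambda/2$. Let $U=U_0+\Theta_0$. The matrix $L+U$ has entries $Z_{k,l}$ below the diagonal, and only those entries enter the $h_k$. So when $\|U_0\|\le\lambda/2$, Lemma \ref{lem:pcr} applies, with $\Phi\le r\log(1+\|\Theta\|^2/\lambda^2)\le r\Lambda$.

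\medskip
Let $\widehat h_k$ be $h_k$ censored to $[-B,B]$, and let $\gamma_k\in[-B,B]$ be the average of $\Gamma^d$ over $A_k\times\{t_k\}$. Then $|\widehat h_k-\gamma_k|$ never exceeds $2B$, and
\[
|\widehat h_k-\gamma_k|\le\min\{|h_k-L_{k,k}|,2B\}+|(\Theta_0)_{k,k}|+\sigma/\sqrt N.
\]
Since $K\sigma/\sqrt N\le\lambda\le\tau$ and $K\exp(-K)\le1$, it follows that
\[
E\Big[\sum_k\#A_k\,|\widehat h_k-\gamma_k|\Big]\le Cr\Lambda\,n(B+\tau)\le Cr\Lambda\big(nB+\sigma\sqrt{nK}\log_2(2N)\big).
\]

It remains to sum over sub-ladders. Within a ladder, the values of $n$ are distinct powers of two, so they add up to at most twice the size of its largest cohort. Hence $\sum n\le2N\overline\rho$. There are at most $M\log_2(2N)$ sub-ladders and $\sum nK\le N$, so $\sum\sqrt{nK}\le(MN\log_2(2N))^{1/2}$ by the Cauchy--Schwarz inequality. Dividing by $N$, and adding $\sigma/\sqrt N$ for the shocks in \eqref{eq:error}, gives the result.

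\subsection*{Proof of Theorem \ref{thm:log}}

By Point 1 of Theorem \ref{thm:lower}, the worst-case error is at least $B\rho$. It is thus enough to bound it below by the second term. Let $A_1,\dots,A_K$ be the cohorts in order of their adoption dates $t_1,\dots,t_K$, let $n_k=\#A_k$, and let $s_k=(n_1+\dots+n_k)/N$. Set $\theta=(\log N)/8$ and $a=\sigma\theta^{1/4}/(2\sqrt N)$. For $\xi\in\{-1,1\}^K$, let
\[
\Gamma^0_{g,t_l}=a\,\xi_k\xi_l\,(n_l/n_k)^{1/4}\exp(\theta(s_l-s_k))\quad\text{for }g\in A_k,
\]
and set all other trends to zero. This matrix has rank one. Its entries are at most $aN^{1/4}\exp(\theta)=\sigma\theta^{1/4}\exp(-\theta)/2\le B$ in absolute value. By \eqref{eq:deltaP}, $\delta^S=-a$ under $P_\Gamma$.

\medskip
Let $\chi^2$ be the chi-square divergence between the distribution of the data under the uniform mixture over $\xi$ and their distribution under $P_0$, the DGP $P_\Gamma$ with $\Gamma=0$. The stable untreated cells with a non-zero trend are those with $l<k$. The standard formula for Gaussian mixtures gives
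\[
1+\chi^2=E\big[\exp(\zeta'F\zeta)\big],\qquad F_{k,l}=\frac{a^2\sqrt{n_kn_l}}{\sigma^2}\exp(-2\theta(s_k-s_l))\,1\{l<k\},
\]
where $\zeta$ is a vector of independent uniform signs. Bounding a sum by an integral,
\[
\sum_{k,l}F_{k,l}^2=\frac{\theta}{16}\sum_l\frac{n_l}N\sum_{k>l}(s_k-s_{k-1})\exp(-4\theta(s_k-s_l))\le\frac\theta{16}\cdot\frac1{4\theta}=\frac1{64}.
\]
As $F$ has a zero diagonal, the decoupling inequality \citep[Theorem 6.1.1]{vershynin} states that $E[\exp(\zeta'F\zeta)]\le E[\exp(4\zeta'F\widetilde\zeta)]$, where $\widetilde\zeta$ is an independent copy of $\zeta$. Let $z$ be an independent standard Gaussian vector. Using $\cosh x\le\exp(x^2/2)$ twice,
\begin{align*}
1+\chi^2&\le E\big[\exp(8\|F\widetilde\zeta\|^2)\big]=E\big[\exp(4z'F\widetilde\zeta)\big]\le E\big[\exp(8\|F'z\|^2)\big]\\
&=\det(I-16FF')^{-1/2}\le\Big(1-16\sum_{k,l}F_{k,l}^2\Big)^{-1/2}\le(3/4)^{-1/2}.
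\end{align*}
The total variation distance is at most $\sqrt{\chi^2}/2<1/2$. By Le Cam's inequality, the worst-case error is at least $a/4$, which completes the proof.

\end{document}
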